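# Bandit Convex Optimization with Memory Needs No Knowledge of Curvature or Smoothness!

Claude

*Autonomous unpublished manuscript*

## Abstract

When losses depend on recent decisions, as they do in control, a bandit learner pays for every exploratory move. Its best possible regret then depends on how curved and how smooth the losses are. Published algorithms that beat the generic $T^{2/3}$ rate take the curvature as an input, although bandit feedback does not reveal it. We remove this requirement.

For every sequence of strong convexity parameters, and every degree of smoothness between Lipschitz losses and Lipschitz gradients, we determine the minimax regret against an oblivious adversary. A single algorithm, given none of these parameters, attains all the rates up to factors polynomial in the dimension, the memory length and $\log T$. Its main component is a bandit algorithm that turns unobserved curvature into an explicit quadratic credit, which pays for regularization in later rounds. We also obtain an adaptive algorithm for bandit linear control.

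## 1 Introduction

A controller that observes only its own costs must experiment in order to improve. Each experiment disturbs the system and affects later costs. How far and how fast to move depends on the shape of the cost functions, which the controller cannot see.

**1.1 The model.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter at most $1$, and containing the ball of radius $r$ around $0$. An adversary fixes measurable losses $f_1,\dots,f_T:\mathcal X^{H+1}\to[0,1]$ in advance, where $H\ge1$ and $T\ge2$. In round $t$ the learner plays $x_t\in\mathcal X$ and observes only the number $f_t(x_{t-H},\dots,x_t)$. Here $x_t=0$ for $t\le0$. With $F_t(x)=f_t(x,\dots,x)$, the regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_{t-H},\dots,x_t)-\inf_{u\in\mathcal X}\sum_{t=1}^TF_t(u).$$

**1.2 One algorithm for all classes of losses.** The curvature of $F_t$ may change arbitrarily and may vanish for long periods. Our benchmark is an *informed* learner, which is told the smoothness and the entire curvature sequence before the first round. *We compute the optimal regret of this learner and match it without the information.*

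## 2 Memory, Curvature, and Bandit Feedback

### 2.1 A short history

Without memory, $\mathrm{poly}(d,\log T)\sqrt T$ regret is attainable for all bounded convex losses (Bubeck et al., 2017; Bakhtiari et al., 2026). With memory, batching gives $T^{2/3}$ (Arora et al., 2012). This exponent is optimal for bandits with switching costs (Dekel et al., 2014).

Cassel and Koren (2020) obtained $\sqrt T$ for strongly convex smooth losses and applied it to control with stochastic noise. Suggala et al. (2024) and Sun and Lu (2024) extended the control result to adversarial disturbances. Suggala et al. also give a $T^{2/3}$ lower bound for smooth losses with memory. Their adversary reacts to the learner's earlier decisions, so that bound does not apply here.

### 2.2 The obstacle: fast rates use information that the feedback does not supply!

**• Curvature is an input.** The $\sqrt T$ algorithms for losses with memory set their updates using a known strong convexity parameter.

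**• Changing curvature needs side information.** Luo et al. (2022) handle heterogeneous curvature without memory, provided each parameter is revealed after its round. Yan et al. (2024) develop this approach for control with semi-adversarial noise.

**• Adaptation can be impossible.** With gradient feedback, one algorithm can serve many curvature classes (van Erven and Koolen, 2016). In continuum-armed bandits, however, no algorithm is optimal for all smoothness classes (Locatelli and Carpentier, 2018).

This leaves two questions.

> *What is the minimax regret with memory for an arbitrary curvature sequence? Can it be attained from loss values alone, with both curvature and smoothness unknown?*

### 2.3 Techniques we build on

Our estimator adapts the kernel method of Bubeck et al. (2017), combined with outlier removal in the sense of Dunagan and Vempala (2004). Bonuses that create negative regret terms appear in Zimmert and Lattimore (2022) and Fokkema et al. (2024). Adding quadratics to make up for missing curvature goes back to Bartlett et al. (2007). Cassel and Koren (2020) use randomized update times, and Pacchiano et al. (2020) test candidate regret bounds online. Our lower bound combines the multi-scale random walk of Dekel et al. (2014) with a bounded perturbation of a quadratic, an idea of Shamir (2013).

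**Summary of contributions.**

- We prove a lower bound for informed learners that applies to *each* curvature sequence.
- We construct a memoryless bandit algorithm that *certifies* the accumulated curvature without observing it.
- We use the certificates to match the lower bound for all sequences and smoothness exponents *simultaneously*.
- We transfer the algorithm to bandit linear control.

**Table 1.** Dependence on $T$ in four special cases, ignoring logarithms. The Sun–Lu result concerns control and affine memory.

| Method | Convex, Lipschitz | Convex, smooth | Strongly convex, Lipschitz | Strongly convex, smooth | Needs curvature? |
|---|---|---|---|---|---|
| Batching | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | $T^{2/3}$ | no |
| Cassel and Koren (2020) | $T^{3/4}$ | $T^{2/3}$ | – | $T^{1/2}$ | yes |
| Sun and Lu (2024) | – | – | – | $T^{1/2}$ | yes |
| **Glide (Theorem 3)** | $T^{2/3}$ | $T^{3/5}$ | $T^{3/5}$ | $T^{1/2}$ | **no** |

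## 3 Main Results

We write $|\cdot|$ for the Euclidean norm, and $\|h\|=\max_i|h_i|$ for a window $h=(h_0,\dots,h_H)$.

**Assumption 1 (Curvature).** Each $F_t-\frac{\alpha_t}2|\cdot|^2$ is convex, where $\alpha_t\in[0,1]$. We put $A_t=\alpha_1+\dots+\alpha_t$.

**Assumption 2 (Smoothness).** There are $\beta>0$ and $p\in[1,2]$ such that, whenever $z\pm h\in\mathcal X^{H+1}$,

$$f_t(z+h)+f_t(z-h)-2f_t(z)\le2\beta\|h\|^p .$$

Lipschitz losses satisfy this with $p=1$, and losses with Lipschitz gradients satisfy it with $p=2$. The optimal rate is

$$\Gamma_T=\sqrt T+\max_{t\le T}\ \min\left\{(\beta t^{p+1})^{\frac1{2p+1}},\ \left(\frac{\beta^2t^{2p+2}}{A_t^{p}}\right)^{\frac1{3p+2}}\right\},\tag{1}$$

where the second entry is $+\infty$ if $A_t=0$.

Throughout, $\ell=\log_2(4T)$. The letter $Q$ denotes a factor bounded by a fixed polynomial in $d$ and $\log(T/r)$, and may change between occurrences. It never depends on $\alpha_t$, $\beta$ or $p$.

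### 3.1 What an informed learner cannot avoid

**Theorem 1.** *Let $d=H=\beta=1$ and $\mathcal X=[-\frac12,\frac12]$, and let $T$ exceed an absolute constant. For every $p\in[1,2]$, every $(\alpha_t)\in[0,1]^T$ and every learner, there are losses satisfying Assumptions 1 and 2 with*

$$\mathbb E\,\mathrm{Reg}_T=\Omega(\Gamma_T/\log^3T).$$

The order of the curvature parameters matters. For smooth losses, unit curvature in only the first half of the game gives $\Gamma_T\asymp\sqrt T$. The same curvature in only the second half gives $\Gamma_T\asymp T^{3/5}$. An optimal algorithm must therefore keep the benefit of curvature after it has disappeared.

### 3.2 Certifying curvature without memory

Consider first $K\le T$ rounds with fixed losses $g_k:\mathcal X\to[0,1]$. Each $g_k$ is $a_k$-strongly convex for an unknown $a_k\in[0,1]$. The learner draws $z_k$ from a law $P_k$ and sees $o_k\in[0,1]$. Given all earlier randomness, including the draw, $o_k$ has mean $g_k(z_k)$.

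Our algorithm Certify (Appendix B) also maintains a growing list of points $c_i\in\mathcal X$. If the list has $J_k$ entries in round $k$, its *certificate* and the certificate's *weight* are

$$C_k(x)=\sqrt K\sum_{i=1}^{J_k}|x-c_i|^2,\qquad W_k=J_k\sqrt K\in[\sqrt K,2K].$$

**Theorem 2.** *There is a known factor $Q_0\ge1$ of the form $Q$ such that Certify has the following properties.*

*(a) For every $u\in\mathcal X$ and every stopping time $\kappa\le K$,*

$$\mathbb E\Big[\sum_{k\le\kappa}(o_k-g_k(u))+C_\kappa(u)\Big]\le Q_0\sqrt K .$$

*(b) $\mathbb E\max_{k\le K}(a_1+\dots+a_k)/W_k\le Q_0$.*

*(c) $\mathbb E\sum_{k<K}\mathrm{TV}(P_k,P_{k+1})\le Q_0\sqrt K$.*

By (a), we can later charge any comparator the known penalty $C_\kappa$ at no further cost. By (b), this penalty has nearly as much curvature as all the past losses together. Property (c) will control the cost of moving.

### 3.3 Reusing curvature under memory

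Our algorithm travels slowly between the points drawn by Certify. It spends old certificates as a regularizer $\Psi$, which discourages long trips. It also tracks the difference $D$ between the loss it pays and the loss that Certify accounts for, and slows down when $D$ becomes large.

**Algorithm 1 (Glide).** *Input:* $\mathcal X,H,T$.

Group the rounds into *slots* of $H$ rounds, and play one point per slot. After slot $n$, draw a bit $o_n$ whose mean is the average loss observed in that slot. Play $0$ in slot 1. For $N=1,2,4,\dots$, treat the *epoch* of slots $N+1,\dots,2N$ as follows, stopping at the horizon.

1. Let $\Psi$ be the sum of all certificates stored in earlier epochs, divided by $10\ell N$. Set $m=4$.
2. Start a *run*. Set $\rho=\sqrt{mN}$, $\theta=\frac{5m+1}{6m^2}$, $K=\lfloor N/m\rfloor+1$, $D=0$, and a clock $j=0$. Let $z_0$ be the current point. Start a new copy of Certify and draw $z_1$.
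3. Divide the run into *blocks* of $3m$ slots. At the start of each block, draw a size uniformly from $\{2m+1,\dots,3m\}$, then a uniform subset of the block of that size. The clock advances by one at the start of each slot in this subset.
4. When $j=km+i$ with $0\le i<m$, play $z_k+\frac i{m-1}(z_{k+1}-z_k)$. Add $o_n$ to $D$.
5. A slot in which the clock advances to $km$ is a *reading*. At a reading, pass $(o_n+\Psi(z_k))/2$ to Certify and subtract $(o_n+\Psi(z_k))/\theta$ from $D$. If $D>5Q_1\rho$, raise an *alarm*. Otherwise draw $z_{k+1}$.
6. The run ends at an alarm or at the end of the epoch. If it had $\kappa$ readings, store $mC_\kappa$. If slots remain in the epoch, replace $m$ by $4m$ and return to step 2.

Here $Q_1$ is a sufficiently large absolute multiple of $Q_0$. A reading and the slot before it both use $z_k$, so memory does not distort the feedback passed to Certify.

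**Theorem 3.** *Under Assumptions 1 and 2, for all $(\alpha_t)$, $\beta$ and $p$, Glide satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le QH\,\Gamma_T .$$

Substituting into (1) gives the following rates.

**Corollary 1.** *For fixed $d,H,r,\beta$, the same algorithm has these regret bounds, up to logarithms.*

- *Convex losses: $T^{(p+1)/(2p+1)}$.*
- *Losses with $\alpha_t=1$: $T^{(p+2)/(3p+2)}$.*
- *Smooth losses with $\alpha_t=t^{-s}$ and $0\le s<1$: $T^{\min\{3/5,\,1/2+s/4\}}$.*
- *Smooth losses with $\alpha_t=1$ outside an arbitrary set of $M$ rounds: $\sqrt T+M^{3/5}$.*

Thus $\sqrt T$ regret survives $T^{5/6}$ unannounced flat rounds. By Theorem 1, the exponent $5/6$ is optimal even when those rounds are announced in advance.

### 3.4 Adaptive bandit control

Consider a known system $s_{t+1}=\mathsf As_t+\mathsf Bu_t+w_t$ with observed states, $s_1=0$ and $|w_t|\le1$. Call a gain $L$ *stable* if $\|L\|\le\kappa_0$ and $\|(\mathsf A+\mathsf BL)^i\|\le\kappa_0(1-\gamma)^i$ for all $i\ge0$, in operator norm. The controller knows one stable gain $L_0$ and observes only the value $c_t(s_t,u_t)$ of each cost. Regret is measured against the best stable policy $u_t=Ls_t$ in hindsight.

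The costs are fixed in advance and $\alpha_t$-strongly convex, with $\alpha_t\in[0,1]$. For a known $G$, all $z$ and all $|h|\le1$, they satisfy

$$0\le c_t(z)\le G(1+|z|^2),\qquad c_t(z+h)+c_t(z-h)-2c_t(z)\le G|h|^p .$$

**Theorem 4.** *One controller, which knows neither $p$ nor $(\alpha_t)$, has expected regret $\widetilde O(\Gamma_T)$, with $\beta=1$, in both of the following cases.*

*(i) The disturbances are any fixed sequence, all $\alpha_t\ge\alpha\ge0$, and $A_t=\alpha t$ in (1).*

*(ii) The disturbances are independent, with arbitrary means and covariances at least $\sigma^2I$ for an unknown $\sigma$, and $A_t=\sigma^2\sum_{i\le t}\alpha_i$ in (1).*

*Here $\widetilde O$ hides powers of $\log T$ and constants depending on the system, $\kappa_0$, $\gamma$ and $G$. For a fixed system with two state variables, bound (i) is tight up to logarithms for every $p$ and every $\alpha\in[0,\frac12]$.*

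**Limitations.** The algorithm takes time exponential in $d$, and we do not optimize the polynomial factors in its regret. It needs $H$ and $T$. The guarantees hold in expectation against oblivious adversaries. We do not claim that Theorem 4(ii) is tight.

## References

- Agarwal, Bullins, Hazan, Kakade, Singh. Online control with adversarial disturbances. ICML 2019.
- Arora, Dekel, Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML 2012.
- Bakhtiari, Jamieson, Lattimore, Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
- Bartlett, Hazan, Rakhlin. Adaptive online gradient descent. NeurIPS 2007.
- Bubeck, Lee, Eldan. Kernel-based methods for bandit convex optimization. STOC 2017.
- Cassel, Koren. Bandit linear control. NeurIPS 2020.
- Dekel, Ding, Koren, Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC 2014.
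- Dunagan, Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- van Erven, Koolen. MetaGrad: multiple learning rates in online learning. NeurIPS 2016.
- Fokkema, van der Hoeven, Lattimore, Mayo. Online Newton method for bandit convex optimisation. COLT 2024.
- Locatelli, Carpentier. Adaptivity to smoothness in X-armed bandits. COLT 2018.
- Luo, Zhang, Zhao. Adaptive bandit convex optimization with heterogeneous curvature. COLT 2022.
- Pacchiano, Dann, Gentile, Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv, 2020.
- Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT 2013.
- Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS 2020.
- Suggala, Sun, Netrapalli, Hazan. Second order methods for bandit optimization and control. COLT 2024.
- Sun, Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
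- Yan, Wang, Zhao. Handling heterogeneous curvatures in bandit LQR control. ICML 2024.
- Zimmert, Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT 2022.

## A The Informed Learner (Proof of Theorem 1)

**Part I. The instance.** Let $n$ attain the maximum in (1), and let $g$ be its value. Since $A_T\le T$, we have $g\ge\sqrt T$. Hence $\Gamma_T/2\le g\le n$. Put

$$c_0=\frac1{34^2\cdot1024\,\ell^3},\qquad \Delta=\frac{c_0g}{24},\qquad \delta^2=\min\Big\{\frac14,\frac{6\Delta}{A_n}\Big\},\qquad a=\frac{\Delta}{n\delta^2}.$$

Then $A_n/(6n)\le a\le1/6$.

Let $t^-$ be $t$ minus the largest power of two dividing $t$. Define $Z_0=3/8$ and $Z_t=Z_{t^-}+\xi_t$, where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma^2=1/(512\ell^2)$. Each $Z_t$ contains at most $\ell$ increments. Each integer lies in at most $\ell$ intervals $(t^-,t]$, one for each power of two.

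Draw a uniform sign $\chi$ and let $u=\chi\delta/8$. For $t\le n$ set

$$f_t(x',x)=\mathrm{clip}_{[1/4,1/2]}(Z_t)+\frac{\alpha_t}2x^2+\frac{|x-x'|^p}{16}+a\big(x^2-\chi\delta^2\sin(x/\delta)\big).$$

For $t>n$ set $f_t(x',x)=\frac{\alpha_t}2(x-u)^2$.

All values lie in $[0,1]$. The term multiplied by $a$ has second derivative in $[1,3]$, which gives Assumption 1. Using $|v+k|^p+|v-k|^p\le2|v|^p+2|k|^p$, the second differences are at most $(1+\frac12+\frac12)\|h\|^p$. This gives Assumption 2.

Write $s_t=\sin(x_t/\delta)$ and $v_t=\min\{1,|x_t-x_{t-1}|\}$. Apart from the clipped noise, the total loss of $u$ is at most

$$4anu^2-\Delta\sin(1/8)\le-\Delta/17 .$$

Therefore

$$\mathrm{Reg}_T\ge\Lambda:=\frac1{16}\sum_{t\le n}v_t^p-\frac\Delta n\sum_{t\le n}\chi s_t+\frac\Delta{17}.$$

Clipping occurs with probability at most $2Te^{-4\ell}\le T^{-2}$, and $|\Lambda|\le T$. Up to an error of $2/T$, we may compute $\mathbb E\Lambda$ without clipping, extending the learner arbitrarily to all real observations.

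**Part II. Controlling the information.** Subtract the known terms from observation $t$ and call the result $y_t$. With $y_0=3/8$ and $s_0=0$,

$$y_t-y_{t^-}=\xi_t-\chi a\delta^2(s_t-s_{t^-}).$$

Moreover, $(s_t-s_{t^-})^2\le\frac2\delta\sum_{i\in(t^-,t]}v_i$. Let $\varepsilon$ be the total variation distance between the laws of the first $n$ rounds under the two signs. Apply the chain rule for relative entropy in both directions, followed by Pinsker's inequality. This gives

$$\varepsilon^2\le\frac{a^2\delta^4}{\sigma^2}\,\mathbb E\sum_{t\le n}(s_t-s_{t^-})^2\le1024\,\ell^3a^2\delta^3\,\mathbb E\sum_{t\le n}v_t .$$

Also $\mathbb E[\chi s_t]\le\varepsilon$.

**Part III. Combining the bounds.** If $\varepsilon\le1/34$, then $\mathbb E\Lambda\ge\Delta/34$.

Otherwise $\frac1n\mathbb E\sum v_t\ge c_0n\delta/\Delta^2$. The definition of $g$ gives both $n^{p+1}\ge g^{2p+1}$ and $n^{p+1}\ge g^{1+3p/2}A_n^{p/2}$. For either value of $\delta$, it follows that $n^{p+1}\delta^p\ge2^{-p}g^{p+1}\Delta^p$. By Jensen's inequality,

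$$\mathbb E\sum_{t\le n}v_t^p\ge\frac{c_0^pn^{p+1}\delta^p}{\Delta^{2p}}\ge24\Delta .$$

Again $\mathbb E\Lambda\ge\Delta/34$. Some realization of $(\chi,Z)$ therefore has the claimed expected regret. ∎

## B Certify (Proof of Theorem 2)

Set

$$\varepsilon=\frac r{T\sqrt d},\qquad R=4\sqrt{(d+1)\log(2/\varepsilon)},\qquad\lambda=\frac1{256d^3R^4},$$

$$b=\frac1{4R\sqrt d},\qquad s=b\sqrt{\lambda/2},\qquad\eta=\frac1{4\sqrt K},\qquad\zeta=\frac{\lambda\eta}{8\ell}.$$

We write $\langle\nu,g\rangle=\int g\,d\nu$. The variance $\mathrm{Var}(\nu)$ is the mean squared Euclidean distance from the mean.

**Experts.** Let $\mathcal Y$ be an $(r/T)$-net of $(1-1/T)\mathcal X$ with $\log|\mathcal Y|\le d\log(3T/r)$. Let $\nu_y$ be the law of $y+\varepsilon\xi$, where $\xi$ is uniform on $\{\pm1\}^d$. This law is supported in $\mathcal X$.

Given $u$, choose $y_u\in\mathcal Y$ within $r/T$ of $(1-2/T)u$. Each point in the support of $\nu_{y_u}$ equals $(1-2/T)u+(2/T)v$ for some $|v|\le r$. Hence

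$$\langle\nu_{y_u},g_k\rangle\le g_k(u)+2/T,\qquad|y_u-u|\le3/T.\tag{2}$$

**Layers.** The algorithm keeps a distribution $q$ on $\mathcal Y$. To *rebuild*, it applies Lemma 1 repeatedly to the unassigned experts, as long as their mass is at least $4\eta$. This produces at most $\ell$ *layers*, each of mass at least $2\eta$, and a *remainder* of mass below $4\eta$.

For a layer $S$, consider $Y\sim\nu_y$ with $y\sim q(\cdot|S)$. Let $\Sigma_S$ be its covariance at the last rebuild, and let $\mu_S$ be its current mean.

**The learning law $\pi$.** Draw $y\sim q$ and $Y\sim\nu_y$. If $y$ is in the remainder, output $X=Y$. If $y$ is in layer $S$, draw $U$ uniformly from $[-1,1]^d$ and output

$$X=(1-\lambda)(\mu_S+s\Sigma_S^{1/2}U)+\lambda Y .$$

Let $\varphi_y$ be the density of $X$ given $y\in S$, and put $\pi_S=\sum_{y\in S}q(y|S)\varphi_y$.

**Algorithm 2 (Certify).** Start with uniform $q$, the list $(0)$ of length $J=1$, and $B_0=\sqrt K$. In round $k$:

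1. While $J<\sqrt K$ and $J\,\mathrm{Var}(q)<\zeta B_{k-1}$, apply a *bonus*: append the mean $c$ of $q$ to the list, increase $J$ by one, and set $q(y)\propto q(y)e^{|y-c|^2}$.
2. Rebuild and reset a counter to zero if $k=1$, if a bonus was just applied, or if the counter exceeds $1/(16R^2)$.
3. Toss a fair coin. On heads, play $z_k\sim\pi$ and put $\hat G_k=2o_k$. On tails, play the midpoint of two independent draws from $\pi$ and put $\hat G_k=-2o_k$.
4. If the coin was heads and the drawn expert was in a layer $S$, add $\eta/q(S)$ to the counter and put
$$\hat g_k(y)=\mathbf 1\{y\in S\}\frac{o_k}{q(S)}\Big(\frac{\varphi_y(z_k)}{\pi_S(z_k)}-(1-\lambda)\Big).$$
Otherwise put $\hat g_k=0$.
5. Set $q(y)\propto q(y)e^{-\eta\hat g_k(y)}$ and $B_k=\sqrt K+\max_{0\le j\le k}\sum_{i\le j}\hat G_i$.

**Proof of Theorem 2.** Let $q_k$ and $\pi_k$ be the laws used in step 3. Let $\mathbb E_k$ condition on everything before the coin toss. The quantity $G_k=\mathbb E_k\hat G_k\in[0,1]$ is the expected gain from taking a midpoint, so

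$$\mathbb E_ko_k=\langle\pi_k,g_k\rangle-G_k/2,\qquad G_k\ge\frac{a_k}4\mathrm{Var}(\pi_k)\ge\frac{a_k\lambda^2}4\mathrm{Var}(q_k).\tag{3}$$

For the last inequality, the map $y\mapsto\mathbb E[X|y]$ preserves layer means, contracts each layer by $\lambda$, and fixes the remainder.

Put $G_{1:k}=\sum_{j\le k}G_j$ and $Z=\max_{k\le K}|\sum_{j\le k}(\hat G_j-G_j)|$. Doob's inequality gives $\mathbb EZ\le4\sqrt K$.

**Part I. Controlling the regret.** Lemma 2 gives $\eta\hat g_k\ge-1$. Use $e^{-v}\le1-v+v^2$ for the normalizers in step 5, and $e^v\le1+2v$ on $[0,1]$ for those in step 1. Since the final weight of $y_u$ is at most one,

$$\eta\sum_{k\le\kappa}\big(\langle q_k,\hat g_k\rangle-\hat g_k(y_u)\big)+\sum_{i=2}^{J_\kappa}|y_u-c_i|^2\le\log|\mathcal Y|+\eta^2\sum_{k\le\kappa}\langle q_k,\hat g_k^2\rangle+2\zeta\ell B_\kappa .\tag{4}$$

The last term arises because the bonus applied at list length $J$ has $\mathrm{Var}(q)<\zeta B_\kappa/J$.

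For $y$ in a layer $S$, Lemma 3 gives

$$\mathbb E_k\hat g_k(y)=\tfrac12\big(\langle\varphi_y,g_k\rangle-(1-\lambda)\langle\pi_S,g_k\rangle\big)\le\tfrac\lambda2\langle\nu_y,g_k\rangle .$$

The same upper bound is trivial on the remainder. Whenever a layer is updated, $\langle q_k,\hat g_k\rangle=\lambda o_k$. The remainder has mass at most $8\eta$, so

$$\mathbb E_k\langle q_k,\hat g_k\rangle\ge\tfrac\lambda2(\langle\pi_k,g_k\rangle-8\eta).$$

Lemma 3 also gives $\mathbb E_k\langle q_k,\hat g_k^2\rangle\le e\ell/2\le2\ell$.

Multiply (4) by $2/(\lambda\eta)$. Optional stopping, (2) and (3) yield

$$\begin{aligned}&\mathbb E\Big[\sum_{k\le\kappa}(o_k-g_k(u))+\frac2{\lambda\eta}\sum_{i=2}^{J_\kappa}|y_u-c_i|^2\Big]\\&\qquad\le\frac{2(\log|\mathcal Y|+2\ell\eta^2K)}{\lambda\eta}+8\eta K+2+\frac12\mathbb E[B_\kappa-G_{1:\kappa}].\end{aligned}$$

Now $B_\kappa-G_{1:\kappa}\le\sqrt K+Z$, so the right side is at most $Q\sqrt K$. By (2),

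$$C_\kappa(u)\le\sqrt K+6+\sqrt K\sum_{i=2}^{J_\kappa}|y_u-c_i|^2 .$$

Since $\sqrt K\le2/(\lambda\eta)$, this proves (a).

**Part II. Controlling the weight.** Fix $k$. If $J_k\ge\sqrt K$, then $\sum_{j\le k}a_j\le K\le W_k$.

Otherwise, step 1 ensures $\mathrm{Var}(q_j)\ge\zeta B_{j-1}/J_k$ for all $j\le k$. In addition,

$$B_{j-1}\ge\sqrt K+(G_{1:j-1}-Z)_+\ge\frac{\sqrt K+G_{1:j-1}}{1+Z/\sqrt K}.$$

Substituting in (3) gives

$$\sum_{j\le k}a_j\le\frac{4J_k(1+Z/\sqrt K)}{\lambda^2\zeta}\sum_{j\le k}\frac{G_j}{\sqrt K+G_{1:j-1}}\le\frac{256\ell^2}{\lambda^3}\Big(1+\frac Z{\sqrt K}\Big)W_k .$$

Here the middle sum is at most $2\log(1+\sqrt K)\le2\ell$, because $v\le2\log(1+v)$ on $[0,1]$. The bound holds for all $k$ at once, which proves (b).

**Part III. Controlling the change of law.** At most $\sqrt K$ rounds contain a bonus. The expected increment of the counter is at most $\eta\ell$ per round. Hence the expected number of rebuilds is at most $1+\sqrt K+16R^2\eta\ell K\le Q\sqrt K$. Each contributes at most one to the sum in (c).

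Suppose there is no rebuild between rounds $k$ and $k+1$, and layer $S$ is updated. By Lemma 2, $q$ moves by at most $4\eta$ in total variation, and $\Sigma_S^{-1/2}\mu_S$ moves by at most $8R\eta/q_k(S)$. The other layer means do not move.

Shifting the uniform law on $[-s,s]^d$ by $v$ changes it by at most $\sqrt d|v|/(2s)$ in total variation. Thus

$$\mathrm{TV}(\pi_k,\pi_{k+1})\le4\eta(1+\sqrt dR/s).$$

Finally, $\mathrm{TV}(P_k,P_{k+1})\le2\,\mathrm{TV}(\pi_k,\pi_{k+1})$. Summing proves (c). ∎

### B.1 Controlling the shape of the layers

**Lemma 1.** *Every positive distribution $q$ on a subset of $\mathcal Y$ has a set $S$ with $q(S)\ge1/2$ and the following property. If $Y\sim\sum_yq(y|S)\nu_y$ has mean $\mu$ and covariance $\Sigma$, then $|\Sigma^{-1/2}(Y-\mu)|\le R$ almost surely.*

*Proof.* Put $R_0=R^2/4$. Let $N_y=\mathbb E_{\nu_y}[(1,Y)(1,Y)^\top]$ and $M=\sum_{y\in S}q(y)N_y$. Then $\det M=q(S)^{d+1}\det\Sigma$, and $\varepsilon^2I\preceq\Sigma\preceq I$.

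Start with the whole support. While some $y\in S$ has $\mathrm{tr}(M^{-1}N_y)>R_0$, remove it. This multiplies $\det M$ by at most $e^{-q(y)R_0}$. The removed point has mass at most $(d+1)/R_0\le1/4$.

Suppose the removed mass exceeds $1/2$. At the first such moment $q(S)\ge1/4$, so

$$e^{-R_0/2}>\det M\ge(\varepsilon/2)^{2(d+1)}=e^{-R_0/2},$$

a contradiction. At termination, every $y\in S$ satisfies

$$R_0\ge\mathrm{tr}(M^{-1}N_y)=\frac{1+\mathbb E_{\nu_y}|\Sigma^{-1/2}(Y-\mu)|^2}{q(S)}\ge|\Sigma^{-1/2}(y-\mu)|^2 .$$

Since $|\Sigma^{-1/2}\varepsilon\xi|\le\sqrt d\le\sqrt{R_0}$, the claim follows. ∎

**Lemma 2.** *At every draw, each layer has mass at least $\eta$ and the remainder has mass at most $8\eta$. Within each layer, $V=\Sigma_S^{-1/2}(Y-\mu_S)$ satisfies $|V|\le2R$ and $\mathrm{Cov}(V)\succeq I/2$. An update of layer $S$ changes $q$ by at most $4\eta$, and $q(\cdot|S)$ by at most $4\eta/q(S)$, in total variation.*

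*Proof.* We use induction from the last rebuild. Put $x=\eta/q(S)\le1$. We have $\langle q,|\hat g_k|\rangle\le2$, and $|e^{-v}-1|\le2|v|$ for $v\ge-1$. So the unnormalized weights change by at most $4\eta=4xq(S)$ in $\ell_1$, and only on $S$. This proves the last assertion.

At a later draw before the next rebuild, the values $x$ sum to at most $1/(16R^2)$. Each update has multiplied any layer's mass by at least $1-8x$, and the remainder's mass by at most $(1-4x)^{-1}$. The mass bounds follow.

Each conditional law has moved by at most $1/(4R^2)$. In the whitened coordinates of Lemma 1, every unit direction therefore has second moment at least $3/4$ and mean of magnitude at most $1/(2R)$. This gives the covariance bound. Recentering at most doubles the radius. ∎

### B.2 Controlling the estimator

**Lemma 3.** *The law $\pi$ is supported in $\mathcal X$. For every layer $S$, every $y\in S$ and every bounded convex $g$ on $\mathcal X$,*

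$$\langle\varphi_y,g\rangle\le(1-\lambda)\langle\pi_S,g\rangle+\lambda\langle\nu_y,g\rangle,\qquad\sum_{y\in S}q(y|S)\int\frac{\varphi_y^2}{\pi_S}\le e .$$

*Proof.* Work in the coordinates of $V$, so that $X=(1-\lambda)sU+\lambda V$. Couple $V$ with a uniform $\xi\in\{\pm1\}^d$, using the density

$$1+b\langle\xi,\mathrm{Cov}(V)^{-1}V\rangle$$

relative to the product law. By Lemma 2 this density is nonnegative. It preserves both marginals and gives $\mathbb E[V|\xi]=b\xi$. Thus $[-b,b]^d$ lies in the transformed domain, and so do $sU$ and $X$. Since $\lambda b=s\sqrt{2\lambda}$, Jensen's inequality gives

$$\mathbb Eg(X)\ge\mathbb Eg\big(s((1-\lambda)U+\sqrt{2\lambda}\,\xi)\big).$$

We claim that the right side is at least $\mathbb Eg(sU)$. The coordinates are independent, so it suffices to treat one. By symmetry, it suffices to compare expectations of $(\cdot-k)_+$ for $k\in[0,1]$. Put $v=1-\lambda-k$ and $h=\sqrt{2\lambda}\le1-\lambda$. The required inequality is

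$$\frac{(v+h)_+^2+(v-h)_+^2}{8(1-\lambda)}\ge\frac{(v+\lambda)^2}4 .$$

For $v\ge h$, it follows from $v^2+2\lambda\ge(v+\lambda)^2$. For $-\lambda\le v<h$, it follows from

$$\frac{v+\lambda}{v+h}\le\frac{h+\lambda}{2h}\le\frac1{\sqrt2}.$$

This proves the claim. Convexity gives $\langle\varphi_y,g\rangle\le(1-\lambda)\mathbb Eg(sU)+\lambda\langle\nu_y,g\rangle$, and the first inequality follows.

For the second, $\varphi_y\le(2(1-\lambda)s)^{-d}$. All these densities are supported in the cube of half-width $(1-\lambda)s+2\lambda R$. The sum is therefore at most

$$\Big(1+\frac{2\lambda R}{(1-\lambda)s}\Big)^d\le(1+1/d)^d\le e .\qquad∎$$

## C Glide (Proof of Theorem 3)

**Part I. The cost of travelling.** An incomplete final slot costs at most $H$. We count time in slots and multiply the resulting regret by $H$.

Let $\Phi_n(x',x)$ be the average loss in slot $n$ when the previous and current points are $x'$ and $x$. From now on, $x_n$, $F_n$ and $\alpha_n$ denote the slot's point, average diagonal loss and average curvature. Put $\bar A_N=A_{NH}/H$. Assumption 2 gives

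$$\frac{\Phi_n(x',x)+\Phi_n(x,x')}2\le F_n\Big(\frac{x+x'}2\Big)+\beta\Big|\frac{x-x'}2\Big|^p .\tag{5}$$

For two points $z,z'$, consider the following experiment.

- Put the points in uniformly random order, and let $y_0,\dots,y_{m-1}$ be equally spaced from the first to the second.
- Choose $i$ uniformly from $\{0,\dots,m-1\}$ and set $Y=y_i$.
- With probability $m\theta$, set $Y'=y_{\max\{i-1,0\}}$. Otherwise set $Y'=y_i$.

Define the *overhead*

$$O_n(z,z')=\mathbb E\Phi_n(Y',Y)-\tfrac12(F_n(z)+F_n(z')).$$

Reversing the order reverses every nonzero step, so $(Y',Y)$ is exchangeable. Write $(Y+Y')/2=(1-\vartheta)z+\vartheta z'$. Then $\mathbb E\vartheta=1/2$, and direct summation gives $\mathbb E\,\vartheta(1-\vartheta)\ge1/9$ for $m\ge4$. By (5),

$$O_n(z,z')\le\beta\Big(\frac{|z-z'|}m\Big)^p+\mathbb EF_n\big((1-\vartheta)z+\vartheta z'\big)-\frac{F_n(z)+F_n(z')}2 .\tag{6}$$

By convexity, the last two terms have a nonpositive sum.

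Call a run *safe* if there are functions $h_n:\mathcal X^2\to[0,1]$ such that, for all $z,z'$ and all remaining slots $n$ of its epoch,

$$O_n(z,z')-\tfrac12(\Psi(z)+\Psi(z'))\le\rho/N+h_{n-1}(z,z')-h_n(z,z').\tag{7}$$

The functions $h_n$ are needed only in Appendix D.

**Part II. Adding up the runs.** Since $D\le N$, an alarm requires $m<N$. Thus $m\le4N$ always, and each epoch has at most $\ell$ runs. There are at most $\ell$ epochs.

A stored certificate has weight at most $2mK\le10N$, where $N$ refers to its own epoch. Summing over earlier epochs shows that $0\le\Psi\le1$ on $\mathcal X$.

Fix $u$. Each epoch charges $u$ at most a $1/(10\ell)$ fraction of each earlier certificate. So the sum of $\Psi(u)$ over all slots is at most the sum of all stored certificates at $u$. Lemma 4(a) below gives

$$\mathbb E\sum_n\big(\Phi_n(x_{n-1},x_n)-F_n(u)\big)\le1+Q\,\mathbb E\sum_{\text{runs}}\rho .$$

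Suppose $\rho^*\ge\sqrt N$ is determined at the start of an epoch, and every run in that epoch with $\rho\ge\rho^*$ is safe. The values of $\rho$ start at $2\sqrt N$ and double. Those below $\rho^*$ sum to at most $2\rho^*$. The first remaining value is at most $2\rho^*$. By Lemma 4(b), $i$ further doublings have probability at most $4^{-i}$. The epoch's expected sum is therefore at most $6\rho^*$, and

$$\mathbb E\,\mathrm{Reg}_T\le2H+QH\sum_{\text{epochs}}\mathbb E\rho^* .\tag{8}$$

**Part III. Finding a safe value.** Write $\Gamma=\Gamma_T$. Applying (1) at $t=NH$ shows that

$$\beta N^{p+1}\le\Gamma^{2p+1}\max\{1,(\bar A_N/\Gamma)^{p/2}\}.$$

Recall that $m=\rho^2/N$. For $\rho\ge\Gamma$ and $\delta\in[0,1]$, the inequality $v^{p/2}\le1+v$ gives

$$N\beta(\delta/m)^p\le(\Gamma/\rho)^2(\Gamma+\bar A_N\delta^2).\tag{9}$$

Let $W$ be the total weight stored in earlier epochs. For each earlier run, divide its total curvature by its stored weight, and let $X$ be the sum of these ratios. Those runs cover slots $2,\dots,N$, so $\bar A_N\le1+XW$. Lemma 4(c) gives $\mathbb EX\le\ell^2Q$.

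For $\delta=|z-z'|$ and any $c$, we have $|z-c|^2+|z'-c|^2\ge\delta^2/2$. Therefore

$$\frac N2(\Psi(z)+\Psi(z'))\ge\frac{W\delta^2}{40\ell}.$$

Take $\rho^*=\Gamma\sqrt{2+40\ell X}$. For $\rho\ge\rho^*$, the right side of (9) is at most $\Gamma+W\delta^2/(40\ell)$. By (6), condition (7) holds with $h_n=0$. Jensen's inequality gives $\mathbb E\rho^*\le Q\Gamma$, and (8) proves the theorem. ∎

### C.1 Controlling a single run

**Lemma 4.** *Condition on the history at the start of a run. Let $\kappa$ be its number of readings, and let all sums range over its slots.*

*(a) For every $u$, $\ \mathbb E\big[\sum_n(\Phi_n(x_{n-1},x_n)-F_n(u)-\Psi(u))+mC_\kappa(u)\big]\le Q\rho$.*

*(b) A safe run raises an alarm with probability at most $1/4$.*

*(c) $\mathbb E\big[\sum_n\alpha_n/(mW_\kappa)\big]\le Q$.*

*Proof.* We use $m\le2\rho$, $\ \rho\le m\sqrt K\le3\rho$ and $m\le1/\theta\le1.2m$. For the analysis, continue the run to the end of the epoch with the alarm disabled.

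Let $\mathcal G_b$ contain everything generated by the end of block $b$. Let $I_n$ indicate that slot $n$ is a reading. Every full block contains two or three readings.

*A maximal inequality.* Suppose $Y_b$ is $\mathcal G_b$-measurable and $|Y_b|=O(m)$. The variables $Y_b-\mathbb E[Y_b|\mathcal G_{b-2}]$ are martingale differences along even $b$, and also along odd $b$. Doob's inequality gives

$$\mathbb E\max_B\Big|\sum_{2\le b\le B}\big(Y_b-\mathbb E[Y_b|\mathcal G_{b-2}]\big)\Big|=O(\rho).\tag{10}$$

Let slot $n$ belong to block $b\ge2$, and condition on $\mathcal G_{b-2}$. The advance of the clock during block $b-1$ is uniform modulo $m$. So the clock at slot $n$ is uniform modulo $m$, independently of whether it advances there. It advances with probability $m\theta$. Hence $\mathbb E[I_n|\mathcal G_{b-2}]=\theta$.

The first block and an incomplete block each contribute $O(m)$ to the sum below. For any fixed numbers $v_n\in[0,2]$, (10) therefore gives

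$$\mathbb E\max_\tau\Big|\sum_{n\le\tau}(I_n/\theta-1)v_n\Big|=O(\rho).\tag{11}$$

*Proof of (a).* With $D$ taken at the end of the actual run,

$$\begin{aligned}\sum_n(o_n-F_n(u)-\Psi(u))=D&+\frac1\theta\sum_nI_n\big(o_n+\Psi(x_n)-F_n(u)-\Psi(u)\big)\\&+\sum_n(I_n/\theta-1)(F_n(u)+\Psi(u)).\end{aligned}$$

Readings are at most $6m$ slots apart, so $D\le5Q_1\rho+6m$. Inequality (11) controls the last sum.

For the middle sum, condition on the entire clock and on the uniform seeds that generate $o_n$ outside readings. Certify then faces the fixed convex losses $(F_n+\Psi)/2$ at the readings. Since alarms are checked only at readings, $\kappa$ is a stopping time for it. By Theorem 2(a) and $m\le2/\theta$, the middle term plus $mC_\kappa(u)$ has expectation $O(Q_0\rho)$. Optional stopping replaces $o_n$ by $\Phi_n(x_{n-1},x_n)$ on the left.

*Proof of (b).* Let $D^{(b)}$ be the increment of $D$ during block $b$. The absolute increments within a block sum to at most $11m$. Let $V_b$ be the sum of $\mathrm{TV}(P_{k-1},P_k)$ over draws made at readings in block $b$.

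For $b\ge2$, let $P^{(b)}$ be the law used for the last draw made by the end of block $b-2$. It is $\mathcal G_{b-2}$-measurable.

In $\mathbb E[D^{(b)}|\mathcal G_{b-2}]$ we may replace each $o_n$ by $\Phi_n(x_{n-1},x_n)$. Block $b-1$ contains at least two readings. The resulting expression therefore depends only on the clock and on the at most six points drawn in blocks $b-1$ and $b$.

Given the clock, couple these points successively with independent draws from $P^{(b)}$, using a maximal coupling each time. Conditionally on $\mathcal G_{b-2}$, the probability of any disagreement is at most $6\,\mathbb E[V_{b-1}+V_b|\mathcal G_{b-2}]$.

With the independent draws, each slot follows the experiment defining $O_n$, with endpoints $z,z'$ drawn independently from $P^{(b)}$. A reading has probability $\theta$ and takes place at a point with law $P^{(b)}$. The expected increment in slot $n$ is thus

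$$\mathbb E_{z,z'}\big[O_n(z,z')-\tfrac12(\Psi(z)+\Psi(z'))\big].$$

Now apply (7). The terms $\rho/N$ sum to at most $\rho$. The terms $h_n$ telescope within blocks. At the boundary between blocks $b$ and $b+1$, they leave at most $2\,\mathrm{TV}(P^{(b)},P^{(b+1)})\le2V_{b-1}$.

Together with (10), this shows that $D$ never exceeds $\rho+Y$, for a nonnegative random variable $Y$ with

$$\mathbb EY=O\Big(\rho+m\,\mathbb E\sum_bV_b\Big)=O(Q_0\rho).$$

The last step uses Theorem 2(c). Choose $Q_1\ge1$ so that $\mathbb EY\le Q_1\rho$. An alarm requires $Y>4Q_1\rho$, and Markov's inequality proves (b).

*Proof of (c).* By (11), $\sum_n\alpha_n\le\theta^{-1}\sum_nI_n\alpha_n+Y'$, where $Y'\ge0$ and $\mathbb EY'=O(\rho)$. Divide by $mW_\kappa\ge\rho$. Given the clock, Theorem 2(b) applies with curvatures $\alpha_n/2$ at the readings. It bounds the expectation of the first term by $O(Q_0)$. The second contributes $O(1)$. ∎

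## D Bandit Control (Proof of Theorem 4)

Here $c,c',C>0$ denote constants depending on the system, $\kappa_0$, $\gamma$ and $G$. We may assume $\gamma\le1/2$, and we put $w_t=0$ for $t\le0$.

**Part I. Reduction to losses with memory.** We use the disturbance-action policies of Agarwal et al. (2019). Past disturbances can be computed from the observed states. Take $h=\lceil C\log T\rceil$ and play

$$u_t=L_0s_t+v_t(M_t),\qquad v_t(M)=\sum_{i=1}^hM^{[i]}w_{t-i},\qquad\|M^{[i]}\|\le2\kappa_0^2(1-\gamma)^{i-1}.$$

States and controls are then bounded by a constant. Define

$$\tilde s_t=\sum_{i=1}^h(\mathsf A+\mathsf BL_0)^{i-1}\big(w_{t-i}+\mathsf Bv_{t-i}(M_{t-i})\big),\qquad\tilde u_t=L_0\tilde s_t+v_t(M_t),$$

and let $f_t=c_t(\tilde s_t,\tilde u_t)$.

The costs are convex and have bounded growth, so they are uniformly Lipschitz on bounded sets. Thus $f_t$ differs from the real cost by at most $T^{-3}$. For a stable gain $L$, the feasible choice $M^{[i]}=(L-L_0)(\mathsf A+\mathsf BL)^{i-1}$ reproduces its costs to the same accuracy.

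Rescale the parameter set to diameter one and the losses to $[0,1]$. Then $d=O(\log T)$ and $\log(1/r)=O(\log T)$. The pair $(\tilde s_t,\tilde u_t)$ is affine and $C$-Lipschitz in the window of parameters. Hence $F_t$ is convex and Assumption 2 holds with $\beta=C$. Increments of norm above one are covered by boundedness.

Run Glide with $H=2h$. Generate the bits $o_n$ for the real and truncated costs from the same uniform seeds. The two executions agree except with probability $O(T^{-2})$. It therefore suffices to bound the regret for $f_t$.

**Part II. Arbitrary disturbances.** Following Simchowitz (2020), we measure distance through the controls. Let $e_n(z,z')\le C$ be the average of $|v_t(z-z')|^2$ over slot $n$.

Since $v_t=\tilde u_t-L_0\tilde s_t$, strong convexity and $\mathbb E\,\vartheta(1-\vartheta)\ge1/9$ bound the last two terms of (6) by $-2c\alpha e_n$. We take $c$ small enough that $ce_n\le1$.

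The perturbation used in (5), for one step of the trip, changes $(\tilde s_t,\tilde u_t)$ by at most

$$\frac Cm\max_{t-h\le i\le t}|v_i(z-z')|\le\frac Cm\sqrt{H(e_{n-1}+e_n)} .$$

Choose $h_n=c\alpha e_n$. Let $\delta^2\in[0,1]$ be $e_{n-1}+e_n$ divided by a suitable constant. Then

$$O_n+h_n-h_{n-1}\le CH(\delta/m)^p-c'\alpha\delta^2 .$$

Apply (9) with $\beta=1$ and $\bar A_N=\alpha N$. Since $\Psi\ge0$, every run with $\rho\ge C\sqrt H\,\Gamma_T$ is safe. Inequality (8) proves (i).

**Part III. Independent disturbances.** For $t>h$, independence gives $\mathbb E|v_t(M)|^2\ge\sigma^2|M|^2$, where $|M|$ is the Frobenius norm. So $\mathbb EF_t$ is $c\sigma^2\alpha_t$-strongly convex after the first slot.

Lemma 4(a) and (b) use no strong convexity, and they hold conditionally on all the disturbances. It remains to check Lemma 4(c).

The loss $f_t$ depends only on $w_{t-2h},\dots,w_{t-1}$. Readings are at least four slots apart, and at least four slots after the previous run. Given the clock and the earlier history, the loss at each reading is therefore independent of everything Certify has seen and drawn.

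Thus Theorem 2(b) applies to the mean losses $(\mathbb EF_n+\Psi)/2$. It bounds a maximum over all rounds, so the rule that ends the run does not matter. Lemma 4(c) follows for the curvatures $c\sigma^2\alpha_t$, and Part III of Appendix C proves (ii).

**Part IV. Tightness of (i).** Take $\mathsf A=0$, $\mathsf B=(1,0)^\top$ and $w_t=(0,1)^\top$, so that $s_{t+1}=(u_t,1)$. Use the parameters of Appendix A with $n=T$ and $A_n=2\alpha T$. Set

$$c_t(s,u)=\mathrm{clip}_{[1/4,1/2]}(Z_t)+\frac\alpha2(|s|^2+u^2)+\frac{|u-s^{(1)}|^p}{16}+a\big(u^2-\chi\delta^2\sin(u/\delta)\big).$$

These costs satisfy the assumptions with $G=2$. The gain $(0,\chi\delta/8)$ is stable with $\kappa_0=1$ and $\gamma=1/2$, and it plays $\chi\delta/8$ from round 2 onward.

The regret against this gain is at least $\Lambda-1$, where $\Lambda$ is defined as in Appendix A with $u_t$ in place of $x_t$. The bound on $\mathbb E\Lambda$ did not use boundedness of the actions. Hence the expected regret is $\Omega(\Gamma_T/\log^3T)$ for all sufficiently large $T$. ∎
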